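# SHARED SCALES, SHARP COSTS: ACCURACY, AMPLITUDE, AND LAYOUT IN SAMPLING FROM NOISY SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One noisy score query can serve many coordinates, and the saving depends on how accurate the sample must be. We study hidden-sign product targets observed through a Gaussian-noise score oracle with a single smoothing scale per query. Their optimal expected query cost was known for geometric scales, local perturbations, and fixed relative total variation error. We determine its dependence on the error $\delta$, down to exact sampling, for every amplitude $\varepsilon\le1/4$. In dimension $d$, at precision $B$ and effective block length $\ell$, the cost has order
$$\frac dB+\frac d{\sqrt B}+\min\Big\{\varepsilon d,\ \varepsilon d\sqrt{\log(\varepsilon\sqrt d/\delta)/\ell},\ \frac d\ell\Big\}.$$
This follows from a theorem for arbitrary scales and unequal amplitudes. An explicit covering problem determines the cost, up to constant factors in cost and error, whenever the scales are separated, the precision is at least the inverse cube of the smallest amplitude, or the relative error is fixed. The converse uses likelihood-ratio witnesses and allows adaptive queries and random stopping. The attaining sampler is nonadaptive and modifies only the lower tail of a likelihood ratio.

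## 1 INTRODUCTION

A score-based sampler evaluates a whole vector at one noise level. Coordinates with nearby scales can therefore share a query. If they also share the random decision to make that query, the output acquires dependence that a product target does not have. How much sharing remains possible as the permitted error decreases?

The closest result is due to Anonymous (2026), cited below as [ET]. In that model a hidden vector $\Theta\in\{\pm1\}^d$ selects a product target $P_\Theta$. A query specifies a point $x_t$, a scale $\sigma_t>0$, and a precision $0<b_t\le B$. With fresh noise at every call, it returns
$$Y_t\sim\mathcal N\big(\sigma_t\nabla\log p_{\Theta,\sigma_t}(x_t),\ b_t^{-1}I_d\big),\qquad p_{\theta,\sigma}=p_\theta*\mathcal N(0,\sigma^2I_d).\tag{1}$$

Theorem 1 of [ET] assumes geometric scales, a common amplitude $\varepsilon$ with $\alpha=\varepsilon\sqrt d\le1$, and error $\delta=\kappa\alpha$ for a small fixed $\kappa$. As precision increases, it gives the rates $d/B$, $d/\sqrt B$, and $\varepsilon d/\sqrt\ell$. Its constants depend on $\kappa$. The cost bound for its block sampler grows as $1/\kappa$, whereas its lower bound does not grow as $\kappa\to0$.

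We close this gap and extend the theory to nonlocal targets and general layouts.

- **Theorem 1** gives the optimal cost on geometric grids, uniformly in dimension, amplitude, precision, and error. The price of relative error $\kappa$ is $\sqrt{\log(1/\kappa)}$, until the cost of exact sampling is reached. Both earlier bounds are improved, and the assumption $\alpha\le1$ is removed.
- **Theorem 2** treats arbitrary scales and amplitudes. It bounds the cost above and below by the value of one deterministic covering problem.
- **Corollary 8** identifies the accuracies at which the separation between equivalent targets in [ET] survives. It also gives the order of the largest separation over all layouts at fixed relative error.

Both bounds come from the lower tail of the likelihood ratio of a group of coordinates. A sampler that skips the group with probability $1-p$ has likelihood ratio at least $1-p$ against the base law. Our sampler raises the target ratio to this level and renormalizes. Our converse tests the same tail by tilting against the hidden signs.

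## 2 Model and query complexity across accuracies

Fix public scales $r_j\ge1$ and amplitudes $\varepsilon_j\in[0,1/4]$ for $j\in[d]$. Coordinate $j$ is *active* if $\varepsilon_j>0$. The targets are
$$P_\theta(dx)=\prod_{j=1}^d\big(1+\varepsilon_j\theta_jh_j(x_j)\big)\,\mu_j(dx_j),$$
with factors from either of the two families of [ET]:

| Family | $\mu_j$ | $h_j(x)$ |
|---|---|---|
| Fourier | $\mathcal N(0,1)$ | $\cos(r_jx)-e^{-r_j^2/2}$ |
| Spatial | $\frac12\mathcal N(r_j,r_j^2)+\frac12\mathcal N(-r_j,r_j^2)$ | $\tanh(x/r_j)$ |

A protocol chooses its queries (1) and its stopping time $T$ from its random seed and earlier responses. It then applies a parameter-independent kernel to the transcript, producing a sample with law $Q_\theta$. Expectations use the uniform prior on $\Theta$. A protocol is *$\delta$-accurate* if $\mathbb ET<\infty$ and $2^{-d}\sum_\theta\mathrm{TV}(Q_\theta,P_\theta)\le\delta$. Let $T^*(\delta)$ be the infimum of $\mathbb ET$ over such protocols.

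Unmarked norms are Euclidean, and $\varepsilon_G$ is the amplitude vector restricted to $G$. Put
$$\alpha=\|\varepsilon_{[d]}\|>0,\qquad y_j=\log r_j,\qquad \psi=\max\{B^{-1},B^{-1/2}\}.$$
Throughout, $\bar\delta\in(0,1)$ is fixed and $\alpha/0=\infty$.

**Theorem 1 (Query complexity on geometric grids).** *There is $\kappa_0=\kappa_0(\bar\delta)>0$ with the following property. Fix $q_0>1$. In either family, let $r_j=q^j$ with $q\ge q_0$, and let $\varepsilon_j=\varepsilon\in(0,1/4]$. Set*
$$\ell=\min\{d,\ 1+\log_q(1+\varepsilon\sqrt B)\}.$$
*For all $d\ge1$, $B>0$, and $0\le\delta\le\min\{\bar\delta,\kappa_0\alpha\}$,*
$$T^*(\delta)\asymp\frac dB+\frac d{\sqrt B}+\min\left\{\varepsilon d,\ \varepsilon d\sqrt{\frac{\log(\alpha/\delta)}{\ell}},\ \frac d\ell\right\}.\tag{2}$$
*The comparison constants depend only on $q_0$ and $\bar\delta$.*

Taking $\alpha\le1$ and fixing $\delta/\alpha$ recovers Theorem 1 of [ET]. At $\delta=0$, the minimum becomes $\min\{\varepsilon d,d/\ell\}$. This cost is already necessary once $\log(\alpha/\delta)\ge\ell$.

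For general layouts, a covering problem takes the place of the block length. For nonempty $G\subseteq[d]$ and $\lambda\in[0,\infty]$, define
$$R_G=\frac{\max_{j\in G}r_j}{\min_{j\in G}r_j},\qquad K_G(\lambda)=\max\Big\{\sum_{j\in G}v_j\varepsilon_j:\ v\in[0,1]^G,\ \|v\|^2\le\lambda\Big\}.$$
The function $K_G(\lambda)$ is nondecreasing in $G$ and $\lambda$, and is constant for $\lambda\ge|G|$. Cauchy–Schwarz and rescaling of $v$ give
$$K_G(\lambda)=\sqrt\lambda\,\|\varepsilon_G\|\quad(\lambda\le1),\qquad K_G(t\lambda)\le\sqrt t\,K_G(\lambda)\quad(t\ge1).\tag{3}$$
For $n$ equal amplitudes, $K_G(\lambda)=\varepsilon\min\{n,\sqrt{n\lambda}\}$.

A *plan* consists of disjoint nonempty groups $G$ of active coordinates, each with a *depth* $\lambda_G\in[1,\infty]$. The remaining coordinates form the omitted set $O$. Define
$$\mathrm{cost}=\sum_G\Big(\min\{1,K_G(\lambda_G)\}+\psi R_G^2\Big),\qquad \mathrm{err}=\|\varepsilon_O\|^2+\sum_G\|\varepsilon_G\|^2e^{-\lambda_G},$$
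$$\mathcal C(\delta)=\min\{\mathrm{cost}:\ \mathrm{err}\le\delta^2\}.\tag{4}$$
Plans form a compact set on which cost and err are continuous, so the minimum exists. Finally, measure the crowding of weak coordinates by
$$D=\max\Big\{1,\ \sup_{y\in\mathbb R}\#\{j:\ 0<\varepsilon_j<B^{-1/3},\ y\le y_j\le y+1\}\Big\}.$$

**Theorem 2 (Arbitrary scales and amplitudes).** *There is $C=C(\bar\delta)\ge1$ such that, in either family, for all scales and amplitudes, all $B>0$, and $0\le\delta\le\min\{\bar\delta,\alpha\}$,*
$$C^{-1}\,\mathcal C(C\delta)\ \le\ T^*(\delta)\ \le\ C\min\{D,\alpha/\delta\}\,\mathcal C(\delta).\tag{5}$$
*The upper bound is attained by a nonadaptive sampler with error at most $\delta$ for every $\theta$. The lower bound also holds if the cap $b_t\le B$ is weakened to $\mathbb E\sum_{t\le T}b_t\le B\,\mathbb ET$.*

The factor $\min\{D,\alpha/\delta\}$ is bounded in each of the following cases:

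1. Consecutive active scales have ratio at least $q_0>1$. Then $D\le1+1/\log q_0$.
2. Every active amplitude satisfies $B\ge\varepsilon_j^{-3}$. Then $D=1$ for every layout.
3. The relative error $\delta/\alpha$ is fixed. The layout and precision are then unrestricted.

The factor cannot be deleted in general (Appendix H).

## 3 Posterior requirements and the lower bound

An accurate sample is correlated with the hidden signs, so the posterior means of those signs must move. We bound how far queries can move them and how far accuracy requires them to move. A covering argument then turns the comparison into a plan.

**Movement supplied by queries.** Only the following properties of the two families are used. They follow from score formulas of [ET], rederived in Appendix A.

**Lemma 3 (Response profiles).** *We have $\int h_j\,d\mu_j=0$, $|h_j|\le2$, and $1/8\le\int h_j^2\,d\mu_j\le1$. Coordinate $j$ of the response has mean $c_j+\theta_jg_j$, where $c_j$ and $g_j$ are known functions of $(x,\sigma)$. Moreover:*

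*(i) For each $\sigma$ there is $s\in\mathbb R$ such that $|g_j|\le2\varepsilon_je^{-|y_j-s|}$ for all $x$ and $j$.*

*(ii) For each nonempty $G$ there is a query, called matched to $G$, with $g_j\ge\varepsilon_j/(4R_G)$ for all $j\in G$.*

Let $s_t$ be the location in (i) for query $t$. Let $m_j$ be the posterior mean of $\Theta_j$ given the seed and the stopped transcript.

**Lemma 4 (Posterior movement).** *The posterior of $\Theta$ is a product measure. For every $v\in[0,\infty)^d$,*
$$\mathbb E\min\Big\{1,\sum_jv_j|m_j|\Big\}\le\mathbb E\sum_{t\le T}\min\Big\{1,\ 4\sqrt{b_t}\sum_jv_j\varepsilon_je^{-|y_j-s_t|}\Big\}.\tag{6}$$
*For every $j$,*
$$\mathbb Em_j^2\le4\varepsilon_j^2\,\mathbb E\sum_{t\le T}b_te^{-|y_j-s_t|}.\tag{7}$$

**Movement required by accuracy.** We reduce the output to signs $Z_j$ that record its agreement with $\Theta_j$. The product $\prod_{j\in G}(1-v_jZ_j)$ is the likelihood ratio of a tilt against the truth. A sampler can lower its conditional mean from one to zero, but no further. Consequently, rare queries cannot supply a large average change, however informative they are.

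**Lemma 5 (Tilted witnesses).** *Take disjoint sets $G$, weights $w_G\ge0$, and $v\in[0,1]^d$ such that $\sum_{j\in G}v_j\varepsilon_j\le1$ for each $G$. Put*
$$\Delta=\sum_Gw_G\sum_{j\in G}v_j\varepsilon_j,\qquad V=\sum_Gw_G^2\big(e^{3\|v_G\|^2}-1\big),$$
$$W=\sum_Gw_G\,\mathbb E\min\Big\{1,\sum_{j\in G}v_j|m_j|\Big\}.$$
*Every $\delta$-accurate protocol with $\delta\le\bar\delta$ satisfies*
$$\Delta\le C(\bar\delta)\big(W+\delta\sqrt V\big).\tag{8}$$

For equal amplitudes and blocks of length $\ell$, a uniform tilt with $\|v_G\|^2=\lambda\le\ell$ gives a demand $\Delta\asymp\varepsilon d\sqrt{\lambda/\ell}$. The error term grows exponentially in $\lambda$. This permits $\lambda$ of order $\log(\alpha/\delta)$ and explains the middle term of the minimum in (2).

**From witnesses to a plan.** On an irregular layout, one query may affect several candidate test sets. We select windows of scales greedily, widest first, so that any query has bounded total effect on the selected tests. Wherever no stronger test exists, the coordinates can be served or omitted cheaply.

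**Proposition 6 (An accurate protocol yields a plan).** *There is $C_1=C_1(\bar\delta)$ with the following property. Suppose a $\delta$-accurate protocol, with $\delta\le\bar\delta$, has $\mathbb ET=N$ and $\mathbb E\sum_{t\le T}b_t\le BN$. Then for every $\Lambda>0$ some plan satisfies*
$$\mathrm{cost}+\Lambda\,\mathrm{err}\le C_1(N+\Lambda\delta^2).\tag{9}$$

Appendices B–D prove these three statements. To deduce the lower bound in (5) when $\delta>0$, take $N'>N$ and $\Lambda=N'/\delta^2$. The plan then has cost at most $2C_1N'$ and err at most $2C_1\delta^2$. Letting $N'\downarrow N$ gives $\mathcal C(\sqrt{2C_1}\,\delta)\le2C_1N$. When $\delta=0$, let $\Lambda\to\infty$. Compactness gives a plan with zero error and cost at most $C_1N$.

## 4 Optimal sampling by truncated activation

We begin with three tools from [ET]: synthesis from signs, repetition, and thinning.

**Synthesis from signs.** Given a sign $\xi_j$, draw coordinate $j$ from $(1+\xi_jh_j/2)\mu_j$. Independent signs with means $2\varepsilon_j\theta_j$ produce the target exactly.

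To obtain signs, average $n$ responses to a query matched to $G$ and compare coordinate $j$ with $c_j$. The results are independent, with means $(2\Phi(\sqrt{nB}\,g_j)-1)\theta_j$, where $\Phi$ is the standard normal distribution function. We have $2\Phi(x)-1\ge\frac12\min\{1,x\}$ for $x\ge0$. Independent flips therefore give any means $\rho_j\theta_j$ with
$$0\le\rho_j\le\min\Big\{\frac12,\ \frac{\varepsilon_j\sqrt{nB}}{8R_G}\Big\},\qquad j\in G.\tag{10}$$

**Repetition and thinning.** By (10), a group can be sampled exactly using
$$\lceil256R_G^2/B\rceil\tag{11}$$
queries. If $B\ge256$, a single coordinate can also be sampled exactly at expected cost
$$p_j=\max\{4\varepsilon_j,\ 16/\sqrt B\}.\tag{12}$$
With probability $p_j$, make one query and form a sign with mean $2\varepsilon_j\theta_j/p_j$. Otherwise use a fair sign.

**Truncated activation.** Suppose one query gives independent signs $\omega_j$ with means $\theta_j/2$ on a set $F$. Multiplying them by independent signs $U_j$ with means $4\varepsilon_j$ gives exactly the required $\xi_j$. If $U$ were uniform instead, the product would be uniform and the query would be unnecessary. We therefore approximate the law of $U$ by a law with a large uniform component.

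**Lemma 7 (Raising the lower tail).** *Let $\lambda\in[1,\infty]$ and suppose $p=80K_F(\lambda)\in(0,1/2]$. Let $f(u)=\prod_{j\in F}(1+4\varepsilon_ju_j)$, viewed as a density relative to the uniform law on $\{\pm1\}^F$. There is an explicit density $\tilde f$ such that*
$$\tilde f\ge1-p,\qquad \mathrm{KL}(f\,\|\,\tilde f)\le\|\varepsilon_F\|^2e^{-\lambda}.$$

The sampler has two branches:

- With probability $1-p$, it draws $\xi$ uniformly and makes no query.
- With probability $p$, it queries to obtain $\omega$, independently draws $U$ from the density $(\tilde f-1+p)/p$, and sets $\xi_j=\omega_jU_j$.

Overall, $\xi$ has the law of $(\omega_jU_j)_j$ with $U\sim\tilde f$. By data processing, the output satisfies, for every $\theta$,
$$\mathbb ET=80K_F(\lambda),\qquad \mathrm{KL}(P_{\theta,F}\,\|\,Q_{\theta,F})\le\|\varepsilon_F\|^2e^{-\lambda}.\tag{13}$$

In [ET], an activated block has independent coordinates. Here they are made dependent so as to offset the dependence caused by the shared activation. Appendix E proves Lemma 7, and Appendix F combines these procedures to prove the upper bound in (5). Appendix G evaluates (4) on a geometric grid and obtains Theorem 1.

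## 5 Equivalent targets across accuracies and layouts

Consider spatial targets with $m$ active coordinates of common amplitude $\varepsilon$, so that $\alpha=\varepsilon\sqrt m$. As observed in [ET], all such layouts are Blackwell equivalent. Rescaling the active coordinates and redrawing the inactive ones converts a sample from one layout into a sample from any other.

**Corollary 8 (Cost ranges among equivalent targets).** *Let $0\le\delta\le\min\{\bar\delta,\kappa_0\alpha\}$ and $\lambda_*=\log(\alpha/\delta)$.*

*(i) Suppose $\varepsilon\sqrt B\ge1$ and the active scales form a geometric progression with ratio $q\ge q_0$. With $\ell=\min\{m,1+\log_q(1+\varepsilon\sqrt B)\}$,*
$$T^*(\delta)\asymp_{q_0,\bar\delta}\frac{\varepsilon m}{\max\{1,\ \sqrt{\ell/\lambda_*},\ \varepsilon\ell\}}.$$

*(ii) For every $B>0$, the supremum of $T^*(\delta)$ over layouts has order $m(\psi+\varepsilon)$. If $B\ge\varepsilon^{-3}$, the infimum has order*
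$$\psi+\min\{1,\ \alpha\sqrt{\lambda_*},\ \varepsilon m\}.$$
*These constants depend only on $\bar\delta$. For $\delta>0$, the formula for the infimum holds for every $B$ if the constants may also depend on $\delta/\alpha$.*

The example in [ET] takes $\varepsilon=m^{-1/2}$ and $B=m^3$. It compares a fixed ratio $q$ with a ratio $q^J$, where $J\asymp\log m$. By (i), the quotient of the two costs has order
$$\max\Big\{1,\sqrt{\frac{\log m}{\log(1/\delta)}}\Big\}.$$
It diverges exactly when $\delta=m^{-o(1)}$, so that separation disappears at inverse-polynomial error. With $\varepsilon=1/4$, the same layouts and precision give a quotient of order $\log m$ for every $\delta\in[0,\bar\delta]$, including exact sampling.

Part (ii) shows how large a separation can be. At $\alpha=1$ and small fixed $\delta$, the largest quotient has order $m$ for $B\le1$, order $m/\sqrt B$ for $1\le B\le m$, and order $\sqrt m$ for $B\ge m$.

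## 6 Related work

The oracle, the target families, and the comparison of equivalent layouts come from [ET]. We reuse its synthesis, repetition, and thinning procedures, and its idea of analyzing a bounded witness by interpolating the biases. Its block sampler, extended to unequal amplitudes, supplies the factor $\alpha/\delta$ in (5). The tilted witnesses, truncated activation, and covering characterization are the additions made here.

Other bounds concern different oracles. Xun & Price (2026) prove a $\widetilde\Omega(\sqrt d)$ lower bound for $L^p$-accurate score fields. Chen et al. (2026) give a matching dimension dependence up to logarithms. Liu (2026) studies Gaussian targets under exact and finite-bit smoothed scores, and Chatterji et al. (2022) give lower bounds for stochastic gradients. These results do not determine the cost under (1), where the noise is fresh and the scales are public.

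Several classical ideas enter the proofs. The quantity $K_G(\lambda)$ is the dual form of the $(\ell_1,\ell_2)$ interpolation $K$-functional at $\sqrt\lambda$. The splitting of coefficients in Appendix E follows Holmstedt (1970) and Montgomery-Smith (1990), who related this functional to Rademacher tails. Extracting a common component from a kernel is Doeblin minorization, as used in Nummelin (1978). The window selection is a Vitali covering argument, and its use as a dual certificate resembles methods for facility location (Jain & Vazirani, 2001; Mettu & Plaxton, 2003).

## 7 Conclusion

On geometric grids at high precision, query sharing saves a factor of order $\max\{1,\sqrt{\ell/\log(\alpha/\delta)},\varepsilon\ell\}$ over coordinate thinning. Adaptive queries and random stopping cannot increase this order. For general targets, the covering problem (4) determines the cost up to constants in cost and error in the three cases following Theorem 2.

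Two ranges remain open. The closed form (2) does not describe the decay to zero cost for $\kappa_0\alpha<\delta<\alpha$. The bounds in (5) need not match when many weak coordinates share a scale and the relative error tends to zero.

## REFERENCES

[ET] Anonymous. Equivalent targets, different sampling costs: Precision and scale geometry of noisy scores. Submission to ICLR 2027, 2026.

N. S. Chatterji, P. L. Bartlett, and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 28(2):1074–1092, 2022.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

T. Holmstedt. Interpolation of quasi-normed spaces. *Mathematica Scandinavica*, 26:177–199, 1970.

K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

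J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

---

Appendices A–D prove the converse, and Appendices E–F construct the samplers. Appendix G derives the explicit rates, and Appendix H treats a crowded layout. The constant $C$ may change between lines and depends only on $\bar\delta$.

## A Response formulas

We prove Lemma 3, dropping the index $j$. Centering and $|h|\le2$ are immediate. In the Fourier family, $\int h^2d\mu=(1-e^{-r^2})^2/2\in[1/8,1]$. In the spatial family it equals $\mathbb E\tanh^2(1+Z)$ for a standard normal $Z$. This lies between $\frac12\tanh^2(1)>1/8$ and $1$.

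Gaussian convolution turns $(1+\varepsilon\theta h)\mu$ into the smoothed base law multiplied by $1+\varepsilon\theta H$, where
$$\text{Fourier:}\quad H(x)=e^{-u^2/2}\cos(rx/\tau^2)-e^{-r^2/2},\qquad \tau^2=1+\sigma^2,\quad u=r\sigma/\tau,$$
$$\text{spatial:}\quad H(x)=\tanh(rx/\tau^2),\qquad \tau^2=r^2+\sigma^2,\quad u=\sigma/r.$$
The first formula follows because a standard normal variable, given its smoothed value $x$, has law $\mathcal N(x/\tau^2,\sigma^2/\tau^2)$. The second follows by writing the factor as the mixture of $\mathcal N(\pm r,r^2)$ with weights $(1\pm\varepsilon\theta)/2$.

The part of the normalized score that is odd in $\theta$ is therefore $\theta g$, with
$$g=\frac{\varepsilon\sigma H'}{1-\varepsilon^2H^2}.$$
The denominator lies in $[3/4,1]$. Also, $A:=\max_x\sigma H'(x)=\max_x\sigma|H'(x)|$ equals $ue^{-u^2/2}/\tau$ in the Fourier family and $u/(1+u^2)$ in the spatial family. Both are at most $\min\{u,1/u\}$. This proves (i), with $s=\log(\tau/\sigma)$ and $s=\log\sigma$ respectively.

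For (ii), choose each $x_j$ to maximize $H_j'$, so that $g_j\ge\varepsilon_jA_j$. In the spatial family, $\sigma=\min_Gr_j$ gives $A_j\ge1/(2R_G)$. In the Fourier family, choose $\sigma/\tau=1/(2\max_Gr_j)$. Then $1/\tau\ge\sqrt3/2$ and $1/(2R_G)\le u_j\le1/2$. Hence $A_j\ge\sqrt3e^{-1/8}/(4R_G)\ge1/(4R_G)$. ∎

## B Posteriors of stopped transcripts

We prove Lemma 4, using only $\mathbb ET<\infty$ and $\mathbb E\sum_{t\le T}b_t<\infty$. Put
$$\zeta_{tj}=b_tg_{tj}(Y_{tj}-c_{tj}),\qquad \Sigma_j=\sum_{t\le T}\zeta_{tj}.$$
The seed and the responses determine all actions and stopping decisions. On each event $\{T=n\}$, the likelihood of $\theta$ is thus proportional to $\exp(\sum_j\theta_j\Sigma_j)$. The posterior is a product measure, with $m_j=\tanh\Sigma_j$.

Condition on $\Theta$ and the history before response $t$. This determines whether $t\le T$. On that event, $\Theta_j\zeta_{tj}\sim\mathcal N(\gamma^2,\gamma^2)$ with $\gamma=\sqrt{b_t}\,|g_{tj}|$. The conditional mean of $|\tanh\zeta_{tj}|$ is therefore at most $\min\{1,\gamma+\gamma^2\}\le2\gamma$.

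Both $\tanh$ and $\min\{1,\cdot\}$ are nondecreasing and subadditive on $[0,\infty)$, so
$$\min\Big\{1,\sum_jv_j|m_j|\Big\}\le\sum_{t\le T}\min\Big\{1,\sum_jv_j|\tanh\zeta_{tj}|\Big\}.$$
Conditional Jensen and Lemma 3(i) give (6).

The moment assumptions make $\sum_{t\le T}|\zeta_{tj}|$ integrable. Since $\tanh^2x\le x\tanh x$,
$$\mathbb Em_j^2\le\mathbb E[m_j\Sigma_j]=\mathbb E[\Theta_j\Sigma_j]=\mathbb E\sum_{t\le T}b_tg_{tj}^2.$$
Lemma 3(i) gives (7). ∎

## C Tilted witnesses

We prove Lemma 5 and may assume $\Delta>0$.

**Reduction to signs.** Given the output $X$, draw independent signs $\xi_j$ with means $h_j(X_j)/(16\int h_j^2d\mu_j)$. These means lie in $[-1,1]$ by Lemma 3. Put $Z_j=\Theta_j\xi_j$, and write $\mathbb E_u$ for expectation under independent signs with mean vector $u$.

If $X$ had law $P_\Theta$, then $Z$ would have the product law with means $\beta_j=\varepsilon_j/16$. The actual law of $Z$ is therefore within TV distance $\delta$ of this product law. Also, $\xi$ is independent of $\Theta$ given the transcript. By Lemma 4, conditionally on the transcript and $\xi$, the vector $Z$ has the product law with means $u_j=m_j\xi_j$.

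**The statistic.** Define
$$L_G(z)=\prod_{j\in G}(1-v_jz_j),\qquad S=\sum_Gw_G(1-L_G),\qquad \Delta'=\Delta/16.$$
The function $S$ is nondecreasing on the cube, and $\mathbb E_0S=0$. For $u\in[0,1]^d$ and $x=\|v_G\|^2$,
$$\mathbb E_uL_G=\prod_{j\in G}(1-v_ju_j)\le1,\qquad \mathrm{Var}_uL_G\le e^x-1,\qquad \mathbb E_uL_G^2\le e^x.\tag{14}$$
For the variance bound, expand
$$\prod_{j\in G}\big((1-v_ju_j)^2+v_j^2(1-u_j^2)\big)-\prod_{j\in G}(1-v_ju_j)^2\le\prod_{j\in G}(1+v_j^2)-1.$$
Independence across the sets $G$ gives $\mathrm{Var}_uS\le V$. Since $\sum_{j\in G}v_j\beta_j\le1/16$, we also have $\mathbb E_\beta S\ge\Delta'/2$.

Let $\Psi$ be the projection of $\mathbb R$ onto a compact interval $I$. Both $\Psi(S)$ and $S-\Psi(S)$ are nondecreasing on the cube. For any $u\in[-1,1]^d$, with $|u|$ taken coordinatewise,
$$\mathbb E_u\Psi(S)-\mathbb E_0\Psi(S)\le\mathbb E_{|u|}\Psi(S)-\mathbb E_0\Psi(S)\le\mathbb E_{|u|}S\le\sum_Gw_G\min\Big\{1,\sum_{j\in G}v_j|u_j|\Big\}.$$
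Average this over $u_j=m_j\xi_j$ and apply the TV bound. The result is
$$\mathbb E_\beta\Psi(S)-\mathbb E_0\Psi(S)\le W+|I|\,\delta.\tag{15}$$

**The case $\delta>1/64$.** Take $I=[0,A]$ with $A=\mathbb E_\beta S$. The variance bound gives $\mathbb E_\beta\Psi(S)\ge A-\sqrt V$ and $\mathbb E_0\Psi(S)\le\sqrt V$. Hence
$$(1-\bar\delta)A\le W+2\sqrt V\le W+128\,\delta\sqrt V,$$
which proves (8).

**The case $\delta\le1/64$.** Take $I=[-A,A]$ with $A=4(\Delta'+3\sqrt V)$. Fix $t\in[0,1]$, a set $G$, and $j\in G$. Let $L=L_{G\setminus\{j\}}$, and let $S'$ be the sum of the terms of $S$ from the other sets. The values of $S$ at $z_j=\pm1$ are
$$S_j^\pm=S'+w_G(1-L)\pm w_Gv_jL.$$
With $M=\max\{|S_j^+|,|S_j^-|\}$,
$$\tfrac12\big(\Psi(S_j^+)-\Psi(S_j^-)\big)\ge w_Gv_jL\,(1-M/A).\tag{16}$$
Indeed, the left side equals $w_Gv_jL$ when $M\le A$, and it is always nonnegative.

Under $\mathbb E_{t\beta}$, the variables $S'$ and $L$ are independent, and the mean of $S'+w_G(1-L)$ lies in $[0,\Delta']$. Therefore
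$$M\le\Delta'+|S'-\mathbb E_{t\beta}S'|+w_G|L-\mathbb E_{t\beta}L|+w_Gv_jL.$$
The bounds (14) also apply to $L$. Together with Cauchy–Schwarz and $v_j\le\sqrt x$, they give
$$\mathbb E_{t\beta}[LM]\le\Delta'+\sqrt V+w_G\sqrt{e^x(e^x-1)}+w_G\sqrt x\,e^x\le\Delta'+3\sqrt V=A/4.$$
Here we used that $e^x(e^x-1)$ and $xe^{2x}$ are both at most $e^{3x}-1$. Since $\mathbb E_{t\beta}L\ge1/2$, the left side of (16) has mean at least $w_Gv_j/4$.

Differentiating the product law now yields
$$\frac d{dt}\mathbb E_{t\beta}\Psi(S)=\sum_G\sum_{j\in G}\frac{\beta_j}2\,\mathbb E_{t\beta}\big[\Psi(S_j^+)-\Psi(S_j^-)\big]\ge\frac{\Delta'}4.$$
Integrate over $t$ and apply (15) to obtain $\Delta'/4\le W+8\delta(\Delta'+3\sqrt V)$. Since $\delta\le1/64$, this gives $\Delta'/8\le W+24\delta\sqrt V$. ∎

## D The covering argument

We prove Proposition 6. Fix $\Lambda>0$, and call $\mathrm{cost}+\Lambda\,\mathrm{err}$ the *objective*. We use two elementary bounds:
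$$\mathbb E\sum_{t\le T}\sqrt{b_t}\le\sqrt B\,N,\qquad \sum_Ie^{-\mathrm{dist}(s,I)}\le1+\frac2{1-e^{-1}}<5.\tag{17}$$
The first is Cauchy–Schwarz. The second holds for every $s$ and every family of disjoint intervals of length at least one.

**Step 1: an alternative for one set.** Say that a nonempty set $F$ of active coordinates *supports* $p>0$ if
$$p\le1\quad\text{and}\quad K_F\big(\tfrac13\log(1+\Lambda p)\big)\ge p.$$
This property passes to supersets. If it holds, scaling down a maximizer gives $v\in[0,1]^F$ with
$$\sum_{j\in F}v_j\varepsilon_j=p,\qquad e^{3\|v\|^2}-1\le\Lambda p.\tag{18}$$
If it fails, we claim that $F$ can be omitted or made a group while contributing at most
$$8p+\psi R_F^2\tag{19}$$
to the objective.

For $p>1$, use depth $\infty$. For $p\le1$, put $\lambda=\log(1+\Lambda p)$ and $a=\|\varepsilon_F\|$. By (3), $K_F(\lambda)\le\sqrt3K_F(\lambda/3)<2p$. There are two cases.

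- If $\lambda<1$, then $a^2\lambda\le4p^2$ and $\Lambda p=e^\lambda-1\le2\lambda$. Omitting $F$ contributes $\Lambda a^2\le8p$.
- If $\lambda\ge1$, then $a\le2p$ and $\Lambda a^2e^{-\lambda}\le4p$. Using depth $\lambda$ contributes at most $6p+\psi R_F^2$.

This proves the claim.

**Step 2: selecting windows.** Start with $\mathcal U$ equal to the set of active coordinates. A pair $(i,k)$, with $i\in\mathcal U$ and integer $k\ge1$, is *admissible* if
$$\{j\in\mathcal U:\ |y_j-y_i|\le k\}$$
supports $\psi e^k$. Admissibility forces $\psi e^k\le1$, so $k$ is bounded.

While an admissible pair exists, choose one with the largest $k$. Record the displayed set as a test set. Then remove from $\mathcal U$ all $j$ with $|y_j-y_i|\le4k$. Let $\Delta_1$ be the sum of $\psi e^k$ over the selected pairs.

The coordinates removed at one step split into at most 16 nonempty sets $F$ with $\log R_F\le k/2$. None of these supports $\psi e^{k+1}$, because otherwise $(i',k+1)$ would have been admissible for any $i'\in F$. By (19), each contributes at most $(8e+1)\psi e^k$. All removed coordinates can thus be handled with objective at most $C\Delta_1$.

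**Step 3: bounding $\Delta_1$.** Suppose some pair was selected. Then $\psi<1$, so $\psi=B^{-1/2}$.

The selected radii are nonincreasing, because $\mathcal U$ shrinks. If $(i',k')$ is selected after $(i,k)$, then $|y_{i'}-y_i|>4k\ge2k+2k'$. The intervals $I=[y_i-2k,y_i+2k]$ are therefore disjoint, and so are the test sets.

Apply Lemma 5 to the test sets, with unit weights and the vectors (18). Then $\Delta=\Delta_1$ and $V\le\Lambda\Delta_1$. For the test set $G$ of $(i,k)$,
$$\min\Big\{1,4\sqrt{b_t}\sum_{j\in G}v_j\varepsilon_je^{-|y_j-s_t|}\Big\}\le\min\Big\{1,4\sqrt{b_t/B}\,e^{2k-|y_i-s_t|}\Big\}\le\big(1+4\sqrt{b_t/B}\big)e^{-\mathrm{dist}(s_t,I)}.$$
By (6) and (17), $W\le25N$. Lemma 5 gives $\Delta_1\le C(N+\delta\sqrt{\Lambda\Delta_1})$, and hence
$$\Delta_1\le C(N+\Lambda\delta^2).\tag{20}$$

**Step 4: the remaining coordinates.** Partition the final set $\mathcal U$ into the nonempty cells $F_n=\{j\in\mathcal U:n\le y_j<n+1\}$. Put
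$$a_n=\|\varepsilon_{F_n}\|,\qquad o_n=\min\{\Lambda a_n^2,\psi\},\qquad \Delta_2=\sum_no_n.$$
No cell supports $\psi e$, since no admissible pair remains. Choosing the better of omission and (19), cell $n$ contributes at most $\min\{\Lambda a_n^2,(8e+e^2)\psi\}\le30\,o_n$.

Apply Lemma 5 to the singletons of $\mathcal U$, with $v_j=1$ and $w_j=o_n\varepsilon_j/a_n^2$ for $j\in F_n$. Then
$$\Delta=\Delta_2,\qquad V=(e^3-1)\sum_n\frac{o_n^2}{a_n^2}\le20\Lambda\Delta_2,\qquad \sup_s\sum_jw_j\varepsilon_je^{-|y_j-s|}\le5\psi.$$
If $B\ge1$, then (6) and (17) give $W\le20\psi\sqrt B\,N=20N$. If $B<1$, then Cauchy–Schwarz and (7) give
$$W^2\le\Big(\sum_jw_j\varepsilon_j\Big)\Big(\sum_j\frac{w_j}{\varepsilon_j}\mathbb Em_j^2\Big)\le20\Delta_2\psi BN=20\Delta_2N.$$
In both cases, $\Delta_2\le C(N+\sqrt{\Delta_2N}+\delta\sqrt{\Lambda\Delta_2})$. Hence $\Delta_2\le C(N+\Lambda\delta^2)$.

The plan built in Steps 2 and 4 has objective at most $C(\Delta_1+\Delta_2)$. Together with (20), this proves (9). ∎

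## E Raising the lower tail

We prove Lemma 7. Expectations in this section are uniform on $\{\pm1\}^F$. Put $\gamma=4\varepsilon_F$ and $k=4K_F(\lambda)$. Then $p=20k$, and (3) gives $\|\gamma\|\le k\le1/40$.

**Splitting the coefficients.** Write $\gamma=\gamma'+\gamma''$, where $\gamma'$ keeps the $\lfloor\lambda\rfloor$ largest entries, or all entries if $\lambda\ge|F|$. Taking $v$ to be the indicator of these entries gives $\|\gamma'\|_1\le k$.

Let $b=\|\gamma''\|$. If $b>0$, every entry of $\gamma''$ is at most $k/\lfloor\lambda\rfloor\le2k/\lambda$. We claim that
$$\sqrt\lambda\,b\le2k.\tag{21}$$
Otherwise $v=\sqrt\lambda\,\gamma''/b$ would have entries at most one and squared norm $\lambda$. This would give $k\ge\langle v,\gamma\rangle=\sqrt\lambda\,b>2k$, a contradiction.

**The density.** Define
$$\eta=(1-p/2-f)_+,\qquad \tilde f=\frac{f+\eta}{1+\mathbb E\eta}.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
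$$f(u)\ge1+\log f(u)\ge1+\langle\gamma,u\rangle-\|\gamma\|^2\ge1+\langle\gamma'',u\rangle-2k.$$
Thus $\eta\le(X-8k)_+$, where $X=-\langle\gamma'',u\rangle$. If $b=0$, then $\eta=0$ and the lemma holds with $\tilde f=f$.

If $b>0$, Hoeffding's bound $\mathbb P(X>x)\le e^{-x^2/(2b^2)}$ and (21) give
$$\mathbb E\eta^2\le\int_0^\infty2x\,e^{-(8k+x)^2/(2b^2)}\,dx\le2b^2e^{-32k^2/b^2}\le2\|\gamma\|^2e^{-8\lambda}.$$
In particular, $\mathbb E\eta\le k\le p/2$. Hence $\tilde f\ge(1-p/2)/(1+p/2)\ge1-p\ge1/2$.

Finally, $f-\tilde f=\tilde f\,\mathbb E\eta-\eta$. Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(f\|\tilde f)\le\mathbb E\frac{(f-\tilde f)^2}{\tilde f}=\mathbb E\frac{\eta^2}{\tilde f}-(\mathbb E\eta)^2\le64\|\varepsilon_F\|^2e^{-8\lambda}\le\|\varepsilon_F\|^2e^{-\lambda}.\qquad∎$$

## F Implementing a plan

We prove the upper bound in Theorem 2. Take a plan attaining $\mathcal C(\delta)$. Draw each omitted coordinate from $\mu_j$. This uses no query and contributes at most $\varepsilon_j^2\int h_j^2d\mu_j\le\varepsilon_j^2$ to $\mathrm{KL}(P_\theta\|Q_\theta)$.

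All procedures below use separate queries and independent randomness, so their divergences add. By Pinsker's inequality, total divergence at most $2\delta^2$ suffices. For a group $G$, write $K=K_G(\lambda_G)$, $R=R_G$, and $a=\|\varepsilon_G\|\le K$.

**The bound with factor $D$.** If $K>1/160$ or $R\ge\sqrt B/64$, sample the group exactly by (11). This costs at most
$$1+256R^2/B\le C\big(\min\{1,K\}+\psi R^2\big).$$

Otherwise $\sqrt B>64$. Split $G$ into at most three sets $F$ with $R_F\le R^{1/3}\le B^{1/6}/4$. Call $j\in F$ *strong* if $\varepsilon_j\ge4R_F/\sqrt B$.

By (10), one query matched to $F$ gives signs with means $\theta_j/2$ on all its strong coordinates. Apply truncated activation to those coordinates, if there are any, at depth $\lambda_G$. By (13), the total cost over the three sets is at most $240K$, and the total divergence is at most $a^2e^{-\lambda_G}$.

Every other coordinate of $F$ has $0<\varepsilon_j<4R_F/\sqrt B\le B^{-1/3}$. There are at most $D(1+\log R_F)\le DR_F$ such coordinates. Sample each exactly by (12), at cost at most $16R_F/\sqrt B$. Over the three sets this costs at most $48D\psi R^2$.

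Summing over groups gives cost at most $CD\,\mathcal C(\delta)$ and divergence at most $\mathrm{err}\le\delta^2$.

**The bound with factor $\alpha/\delta$.** Let $\delta>0$. We use the block activation of [ET], with
$$\Gamma=6\alpha/\delta\ge6,\qquad p=\max\{\Gamma a,\ 16R/\sqrt B\}.$$
If $p>1/2$, sample the group exactly by (11). Otherwise, with probability $p$, make one matched query and form independent signs with means $2\varepsilon_j\theta_j/p$. This is allowed by (10). With probability $1-p$, use fair signs. In either case the expected cost is at most
$$\min\{1,2p\}+256R^2/B\le C\Gamma\big(\min\{1,K\}+\psi R^2\big).$$

When $p\le1/2$, the ideal and actual densities of $(\theta_j\xi_j)_{j\in G}$ are
$$f=\prod_j(1+2\varepsilon_ju_j),\qquad \tilde f=1-p+p\prod_j(1+2\varepsilon_ju_j/p)\ge\tfrac12.$$
Put $x=4a^2/p^2\le1$. Orthogonality of the monomials gives
$$\mathrm{KL}(f\|\tilde f)\le2\sum_{J\subseteq G,\,|J|\ge2}(p^{1-|J|}-1)^2\prod_{j\in J}4\varepsilon_j^2\le2p^2(e^x-1-x)\le2p^2x^2\le\frac{32a^2}{\Gamma^2}.$$
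The sum over groups is at most $\delta^2$. The omitted coordinates add at most $\delta^2$.

In both constructions all queries can be chosen before any response is seen, and the error bounds hold for every $\theta$. This completes the proof of Theorem 2. ∎

## G Geometric grids and equivalent layouts

**Proof of Theorem 1.** First let $0\le\delta\le\alpha/e$. Put
$$\lambda_*=\log(\alpha/\delta)\in[1,\infty],\qquad z=\varepsilon\sqrt B,\qquad \varphi(n)=\min\{1,\ \varepsilon\sqrt{n\lambda_*},\ \varepsilon n\}.$$
For real $n\ge1$, the function $\varphi$ is nondecreasing, $\varphi(n)/n$ is nonincreasing, and $\varphi(1)=\varepsilon$. We show that
$$\mathcal C(\delta)\asymp_{q_0}d\psi+d\,\varphi(\ell)/\ell.\tag{22}$$
The right side is within a factor two of the right side of (2).

For the upper bound, use consecutive groups of size $n=1+\lfloor(\ell-1)/2\rfloor\in[\ell/3,\ell]$, with a shorter last group if needed. Give every group depth $2\lambda_*$, so that $\mathrm{err}=\delta^2$. There are at most $6d/\ell$ groups, and each has $R_G^2\le q^{\ell-1}\le1+z$. Also, $\psi z=\varepsilon$ when $B\ge1$, and $z\le1$ when $B<1$. Each group therefore costs at most $\sqrt2\,\varphi(\ell)+2\psi+\varepsilon$. Since $\varepsilon\le\varphi(\ell)$, the upper bound follows.

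For the lower bound, take any plan with $\mathrm{err}\le\delta^2$. If $\lambda_*<\infty$, a coordinate that is omitted or has depth below $\lambda_*$ contributes at least $\varepsilon^2e^{-\lambda_*}$ to err. There are at most $de^{-\lambda_*}\le d/2$ such coordinates. If $\lambda_*=\infty$, there are none. Thus at least $d/2$ coordinates lie in groups of depth at least $\lambda_*$.

Such a group of size $n$ has $R_G\ge q^{n-1}\ge cn$, where $c=\min\{1,q_0-1\}$. Its cost per coordinate is at least
$$\varphi(n)/n+c\,\psi q^{n-1}.$$
This is always at least $c\psi$. If $n\le\ell$, it is also at least $\varphi(\ell)/\ell$. If $n>\ell$, then $\ell<d$ and $q^{n-1}>1+z$, so it is at least $c\psi z\ge c\varepsilon\ge c\,\varphi(\ell)/\ell$. This proves (22).

Now apply Theorem 2, with $D\le1+1/\log q_0$. Take $\kappa_0=1/(eC)$, where $C$ is the constant in (5). For $\delta\le\kappa_0\alpha$, replacing $\delta$ by $C\delta$ changes $\lambda_*$ to
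$$\lambda_*-\log C\ge\max\Big\{1,\ \frac{\lambda_*}{1+\log C}\Big\}.$$
Hence (22) applies at both errors and gives $\mathcal C(C\delta)\asymp\mathcal C(\delta)$. This proves (2). ∎

**Proof of Corollary 8.** Neither $\mathcal C$ nor $D$ depends on inactive coordinates or on a common rescaling of the scales. Formula (2) therefore applies, with $d=m$, to any geometric progression of active scales.

For (i), $z\ge1$ gives $\ell\le(1+1/\log q_0)z$. Thus $m\psi=\varepsilon m/z$ is dominated by $m\varphi(\ell)/\ell$. The latter equals the stated expression.

For the supremum in (ii), sample each active coordinate separately. Use (12) if $B\ge256$ and (11) otherwise. This costs $O(m(\psi+\varepsilon))$ for every layout. The progression with ratio $q=2+z$ has $\ell\le2$ and attains this order by (2).

For the infimum, the counting argument above does not use the layout. Every feasible plan has groups of depth at least $\lambda_*$ covering at least $m/2$ coordinates. Since $\varphi(n)/n\ge\varphi(m)/m$, its cost is at least $\psi+\varphi(m)/2$. Applying this at error $C\delta$ gives the lower bound.

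Conversely, take all active scales equal and use a single group of depth $2\lambda_*$. Then $\mathcal C(\delta)\le\psi+\sqrt2\,\varphi(m)$. Theorem 2 gives the upper bound, using $D=1$ when $B\ge\varepsilon^{-3}$ and the factor $\alpha/\delta$ otherwise. ∎

## H Crowded weak coordinates

We show that the upper bound in (5) needs a factor that can grow. Take all scales equal, $B=d\ge4$, $\varepsilon_j=\varepsilon=d^{-3/2}$, and $\delta=0$. A single group of infinite depth gives $\mathcal C(0)\le2/\sqrt d$.

Consider an exact protocol with $\mathbb ET=N$, and let $u_j=m_j\xi_j$ as in Appendix C. With $\beta=\varepsilon/16$, exactness gives $\mathbb Eu_j=\beta$ and $\mathbb Eu_iu_j=\beta^2$ for $i\ne j$. Moreover, $u=0$ on $\{T=0\}$. Cauchy–Schwarz and (7) yield
$$d^2\beta^2\le\mathbb P(T\ge1)\,\mathbb E\Big(\sum_ju_j\Big)^2\le N\big(d^2\beta^2+4d\varepsilon^2BN\big).$$
Thus $1\le N(1+1024N)$, which forces $N\ge1/33$. Therefore $T^*(0)/\mathcal C(0)\ge\sqrt d/66$, while $D=d$ for this layout.
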